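\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[a4paper,left=3.5cm,right=3cm,top=3cm,bottom=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\D}{\mathcal D}
\newcommand{\B}{\mathcal B}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1\mid #2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}

\begin{document}

\title[Regularity versus speed in best approximation dynamics]{Regularity versus speed for autonomous dynamical systems related to best approximation}
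\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{37N40, 34G20, 47H09, 47J25, 90C25}
\keywords{autonomous differential equations, H\"older vector field, best approximation, Haugazeau's method, error bound, optimal rate of convergence}

\begin{abstract}
The continuous-time version of Haugazeau's best approximation algorithm is an autonomous system whose vector field is not Lipschitz. We ask whether this lack of regularity is necessary. For convergence it is not: we give an autonomous, globally Lipschitz system which converges strongly to the nearest fixed point of any firmly nonexpansive operator on a Hilbert space. For fast convergence it is. We determine the optimal rate among $\alpha$-H\"older systems that preserve the same ball as Haugazeau's, for every $\alpha\in(0,1]$ and every exponent of the error bound. Under a linear error bound the optimal error is of order $t^{-1/(3\alpha-1)}$ if $\alpha>1/3$, is exponentially small if $\alpha=1/3$, and vanishes in finite time if $\alpha<1/3$. The critical exponent $1/3$ is the one exhibited by Haugazeau's vector field.
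\end{abstract}
\maketitle

\section{Introduction}

Let $\X$ be a real Hilbert space, let $\T:\X\to\X$ be firmly nonexpansive with $Z:=\Fix\T\neq\emptyset$, and let $\bar w\in\X\setminus Z$. We are concerned with the best approximation problem
\begin{equation}\tag{P}\label{P}
\text{find }\ \bar z=P_Z(\bar w).
\end{equation}
A basic instance (see Section~\ref{sec:pds}) is given by the Kuhn--Tucker set
\begin{equation}\tag{Z}\label{Z}
Z=\{(p,v^*)\in\HH\times\GG\mid -L^*v^*\in Ap,\ Lp\in B^{-1}v^*\}
\end{equation}
of the inclusion $0\in Ap+L^*BLp$, with $A$, $B$ maximally monotone on Hilbert spaces $\HH$, $\GG$, and $L:\HH\to\GG$ linear and bounded.

Bednarczuk, Dhara and Rutkowski \cite{BDR} attached to \eqref{P} the autonomous system
\begin{equation}\tag{S}\label{S}
\dot x(t)=Q(\bar w,x(t),\T x(t))-x(t).
\end{equation}
Here $Q(\bar w,x,y)$ is the projection of $\bar w$ onto $H(\bar w,x)\cap H(x,y)$, and $H(x,y)=\{h\mid\ip{h-y}{x-y}\le0\}$. The Euler scheme for \eqref{S} with unit step is Haugazeau's algorithm \cite{ACS,BC01}. The main obstacle in \cite{BDR} is that the vector field of \eqref{S} is not globally Lipschitz. The authors work in the ball with diameter $[\bar w,\bar z]$, remove a neighbourhood of $\bar w$, and allow the Lipschitz property to fail at $\bar z$. They obtain strong convergence provided that $\bar z$ is the only weak cluster point of the trajectory.

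Our question is how much of this irregularity is forced by \eqref{P}. We show first that none is needed for convergence. The system
\begin{equation}\tag{S$_1$}\label{S1}
\dot x=\T x-x+\frac{\|\T x-x\|}{\|\T x-x\|+\|x-\bar w\|}\,(\bar w-x)
\end{equation}
is autonomous, has no parameters, and is Lipschitz on the whole of $\X$. Started at $\bar w$, or at any of the initial points used in \cite{BDR}, it converges strongly to $\bar z$.

Irregularity is, however, the price of speed. Suppose that $\dist(x,Z)\le\kappa\|\T x-x\|^\gamma$, where $\gamma\in(0,1]$. Consider systems whose right-hand side is an $\alpha$-H\"older function of $(x,\T x)$ and which, as in \cite{BDR}, preserve the ball with diameter $[\bar w,\bar z]$. We prove that the best error they can guarantee is
\begin{equation}\label{eq:rate}
\|x(t)-\bar z\|\asymp t^{-\gamma/\nu},\qquad \nu:=4\alpha-(1+\alpha)\gamma,
\end{equation}
when $\nu>0$. It is exponentially small when $\nu=0$ and vanishes in finite time when $\nu<0$. The optimal systems are time changes of \eqref{S1}, and they do not depend on $\gamma$ or $\kappa$. For $\gamma=1$ the threshold is $\alpha=1/3$, and the same exponent appears in \eqref{S} (Proposition~\ref{prop:haug}).

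Let us compare this with other first order systems. Bo\c t and Csetnek \cite{BotC} studied, in a relaxed form,
\begin{equation}\label{eq:km}
\dot x=\T x-x.
\end{equation}
This Lipschitz system converges exponentially when $\gamma=1$ \cite{CET}, but its limit need not be $\bar z$. Thus, asking for the nearest fixed point lowers the regularity compatible with exponential convergence from $1$ to $1/3$.

The usual way to select $\bar z$ is the nonautonomous Tikhonov system
\begin{equation}\label{eq:tik}
\dot x=b(t)(\T x-x)+a(t)(\bar w-x),
\end{equation}
see \cite{BGMS,BN,CPS,SPR}. For its discrete counterpart, Halpern's iteration, Barros, Behling, Guigues and Santos \cite{BBGS} proved the estimate $\|x_k-\bar z\|=O(k^{-\gamma/(4-2\gamma)})$ in $\R^n$ under a H\"older error bound. This is the exponent in \eqref{eq:rate} for $\alpha=1$. When $\gamma=1$, our lower bound also covers \eqref{eq:tik}, with any $a$ and any bounded $b\ge0$.

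The closest relative of \eqref{S1} that we know is the adaptive system of Suh, Park and Ryu,
\begin{equation*}
\dot x=\T x-x+\frac{\|\T x-x\|^2}{2\ip{\T x-x}{x-\bar w}}\,(\bar w-x);
\end{equation*}
see \cite{HXDM} for a related iteration. They prove $\|\T x-x\|=O(1/t)$ in $\R^n$, assuming that a solution exists and that no division by zero occurs \cite[Theorem~7.1]{SPR}. That theorem does not identify the limit. Our Lyapunov function is of the same kind as theirs. Rescaling a vector field by a power of its norm is a standard device in finite-time stabilization \cite{Cortes,GBGB}. We know of no earlier result that relates the regularity of a system to the speed at which it can solve \eqref{P}.

The paper is organized as follows. Section~\ref{sec:form} defines the class of systems, and Section~\ref{sec:prel} describes its structure and states the main results. Section~\ref{sec:sol} treats existence and uniqueness. The upper and lower bounds are proved in Sections~\ref{sec:inf} and~\ref{sec:opt}. In Section~\ref{sec:pds} we return to \eqref{S} and \eqref{Z}. The operator used for the lower bounds is constructed in the Appendix.

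\section{Formulation of the problem}\label{sec:form}

We assume that $\dim\X\ge2$ and, after a translation, that $\bar w=0$. Put $d:=\|\bar z\|>0$ and
\[
\D:=\{x\in\X\mid\ip{x}{\bar z-x}\ge0\}\ \subset\ \B:=\{x\in\X\mid\|x\|\le d\}.
\]
The set $\D$ is the closed ball with diameter $[\bar w,\bar z]$, and $Z\cap\B=\{\bar z\}$.

A \emph{law} is a continuous map $\Phi:\X\times\X\to\X$. It is chosen independently of $\T$ and generates the system
\begin{equation}\tag{DS}\label{DS}
\dot x(t)=\Phi\big(x(t),\T x(t)-x(t)\big),\qquad t\ge0.
\end{equation}
Solutions are understood to be of class $C^1$. Any trajectory can be accelerated by a change of time, so rates can be compared only after the right-hand side has been constrained. Our constraint is the H\"older exponent of $\Phi$.

\begin{definition}\label{def:adm}
A law $\Phi$ is \emph{admissible} if, for every firmly nonexpansive $\T$ with $0\notin\Fix\T\ne\emptyset$ and every nonzero boundary point $x$ of the corresponding ball $\D$,
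\begin{equation}\label{eq:adm}
\ip{\Phi(x,\T x-x)}{\bar z-2x}\ge0.
\end{equation}
\end{definition}

Condition \eqref{eq:adm} says that the vector field $F$ of \eqref{DS} does not point out of $\D$. It is the infinitesimal, hence weaker, form of the requirement that $x+hF(x)\in\D$ for $h\in[0,1]$, which is part of assumption (B) of \cite{BDR}.

The laws that turn out to be optimal are
\[
\Phi_1(x,u):=u-\frac{\|u\|}{\|x\|+\|u\|}\,x,\qquad
\Phi_\alpha:=\|\Phi_1\|^{\alpha-1}\Phi_1\quad(0<\alpha\le1),
\]
with $\Phi_\alpha(x,0):=0$. They give the Cauchy problems
\begin{equation}\tag{S$_\alpha$}\label{Sa}
\dot x(t)=\Phi_\alpha\big(x(t),\T x(t)-x(t)\big),\qquad x(0)=x_0\in\B.
\end{equation}
The choice $x_0=\bar w$ is allowed, so no knowledge of $\bar z$ is needed to start.

For $\gamma\in(0,1]$ we shall use the error bound
\begin{equation}\tag{EB$_\gamma$}\label{EB}
\exists\,\kappa>0\quad\forall x\in\B\qquad\dist(x,Z)\le\kappa\|\T x-x\|^\gamma.
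\end{equation}

\section{Preliminaries}\label{sec:prel}

For a pair $(x,u)$ we write $r=\|x\|$ and $\sigma=\|u\|$. When an operator is given, $u=u(x):=\T x-x$. If $x\ne0$, then $h_\perp$ denotes the component of a vector $h$ orthogonal to $x$. The letters $c,C$ stand for positive constants which may change from line to line, and $f\asymp g$ means that $f$ lies between $cg$ and $Cg$.

Firm nonexpansiveness of $\T$ is equivalent to
\begin{equation}\label{eq:coco}
\ip{u(x)-u(y)}{x-y}\le-\|u(x)-u(y)\|^2,\qquad x,y\in\X.
\end{equation}
In particular $u$ is $1$-Lipschitz, and
\begin{equation}\label{eq:cut}
\ip{u(x)}{\bar z-x}\ge\|u(x)\|^2.
\end{equation}
For $x\in\B$ we have
\begin{equation}\label{eq:dist}
d-r\le\dist(x,Z),\qquad \|x-\bar z\|^2\le2\ip{\bar z-x}{\bar z}\le2d\dist(x,Z).
\end{equation}
The three inequalities follow, respectively, from $\|P_Zx\|\ge d$, from $r\le d$, and from $\ip{P_Zx-\bar z}{\bar z}\ge0$.

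Admissibility determines the form of a law.

\begin{proposition}\label{prop:struct}
Let $\Phi$ be admissible, $x\ne0$ and $u\in\X$. If $u_\perp\ne0$, there is $b\ge0$ such that
\begin{equation}\label{eq:struct}
\Phi(x,u)_\perp=b\,u_\perp,\qquad \ip{\Phi(x,u)}{x}\le b\,\sigma^2.
\end{equation}
If $u_\perp=0$, then $\Phi(x,u)_\perp=0$.
\end{proposition}

\begin{proof}
Let $u_\perp\ne0$. Take any $h\perp x$ with $\ip{h}{u_\perp}>\sigma^2$, and put $z:=x+h$. Since $\|h-2u\|<\|h\|$, the linear map $Ry:=\|h\|^{-2}\ip{y}{h}(h-2u)$ has norm less than one. Hence
\[
\T y:=z+\tfrac12(Id+R)(y-z)
\]
is firmly nonexpansive, $\Fix\T=\{z\}$ and $\T x=x+u$. The point $x$ lies on the boundary of the corresponding ball $\D$, so \eqref{eq:adm} gives
\[
\ip{\Phi(x,u)}{x}\le\ip{\Phi(x,u)_\perp}{h}.
\]
The right-hand side is therefore a linear functional of $h$ which is bounded below on the half-space $\{\ip{h}{u_\perp}>\sigma^2\}$ of $x^\perp$. This forces $\Phi(x,u)_\perp=bu_\perp$ with $b\ge0$, and the infimum of the functional is then $b\sigma^2$.

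Let $u_\perp=0$ and $0\ne h\perp x$. By the first part, $\Phi(x,u\pm\eta h)_\perp\in\pm\R_+h$ for $\eta>0$. It remains to let $\eta\to0$.
\end{proof}

We can now state the main results. The number $\nu$ is the one defined in \eqref{eq:rate}.

\begin{theorem}[Existence and uniqueness]\label{thm:exist}
For every $\alpha\in(0,1]$, the law $\Phi_\alpha$ is admissible and $\alpha$-H\"older on $\X\times\X$. Problem \eqref{Sa} has exactly one solution on $[0,+\infty)$. This solution stays in $\B$, and it stays in $\D$ if $x_0\in\D$.
\end{theorem}

\begin{theorem}[Behaviour at $+\infty$]\label{thm:upper}
Let $x(t)$ solve \eqref{Sa}.
\begin{enumerate}[label=\rm(\roman*)]
\item We have $\|x(t)-\bar z\|\to0$. Moreover, with $C_\alpha$ depending only on $\alpha$,
\[
\|\T x(t)-x(t)\|\le C_\alpha\,d^{\frac{1+\alpha}{2\alpha}}\,t^{-\frac1{2\alpha}}\qquad(t>0),
\]
and the left-hand side is $o(t^{-1/(2\alpha)})$ as $t\to+\infty$.
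\item Assume \eqref{EB}. If $\nu>0$, then $\|x(t)-\bar z\|\le Ct^{-\gamma/\nu}$. If $\nu=0$, then $\|x(t)-\bar z\|\le Ce^{-ct}$. If $\nu<0$, then $x(t)=\bar z$ for all large $t$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Optimality]\label{thm:lower}
For every $\gamma\in(0,1]$ there is a firmly nonexpansive operator $\T_\gamma$ on $\R^2$ which satisfies \eqref{EB} and has the following property. Let $\alpha\in(0,1]$ be such that $\nu\ge0$. Let $x:[0,+\infty)\to\R^2$ converge to $\bar z$, and assume one of the following, with $\T=\T_\gamma$.
\begin{enumerate}[label=\rm(\roman*)]
\item The curve $x$ lies in $\D$, $x(0)\ne\bar z$, and $x$ solves \eqref{DS} for an admissible law which is $\alpha$-H\"older near $(\bar z,0)$.
\item $\gamma=1$, $x(0)=\bar w$, and $x$ is a locally absolutely continuous solution of \eqref{eq:tik}. Here $a$ and $b\ge0$ are locally integrable, and $b\|u_\perp\|\le C\|u_\perp\|^\alpha$ for almost all large $t$.
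\end{enumerate}
Then, for all large $t$,
\begin{equation}\label{eq:lower}
\|x(t)-\bar z\|\ge c\,t^{-\gamma/\nu}\quad\text{if }\nu>0,\qquad
\|x(t)-\bar z\|\ge c\,e^{-Ct}\quad\text{if }\nu=0.
\end{equation}
\end{theorem}

The operator $\T_\gamma$ does not depend on the law, on $\alpha$ or on $t$. In (ii) no invariance of $\D$ is assumed, and $a$, $b$ may be chosen with full knowledge of the operator.

\section{Solutions to \texorpdfstring{\eqref{Sa}}{(S-alpha)}}\label{sec:sol}

Put $\eps:=\sigma/(r+\sigma)$, so that $\Phi_1(x,u)=u-\eps x$. We shall repeatedly use
\begin{equation}\label{eq:eps}
\sigma-\eps r=\eps\sigma,\qquad \eps r\le\sigma.
\end{equation}
In particular $\|\Phi_1(x,u)\|\ge\eps\sigma$, so $\Phi_1(x,u)=0$ only if $u=0$.

\begin{proposition}\label{prop:reg}
Each $\Phi_\alpha$ is admissible and $\alpha$-H\"older on $\X\times\X$. For all $x\in\X$,
\begin{equation}\label{eq:q}
\ip{\Phi_1(x,u(x))}{\bar z-2x}\ge-\eps\ip{x}{\bar z-x}.
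\end{equation}
\end{proposition}

\begin{proof}
For fixed $x$, the derivative of $\sigma x/(r+\sigma)$ in $\sigma$ has norm at most $1$. For fixed $\sigma>0$ and $r'=\|x'\|$, the vector
\[
\frac{\sigma x}{r+\sigma}-\frac{\sigma x'}{r'+\sigma}
=\frac{\sigma(x-x')}{r+\sigma}+\frac{\sigma(r'-r)x'}{(r+\sigma)(r'+\sigma)}
\]
has norm at most $2\|x-x'\|$. Hence $\Phi_1$ is Lipschitz. For $0<\|y'\|\le\|y\|$ we have
\[
\big\|\|y\|^{\alpha-1}y-\|y'\|^{\alpha-1}y'\big\|\le2\|y\|^{\alpha-1}\|y-y'\|\le4\|y-y'\|^\alpha,
\]
so $\Phi_\alpha$ is $\alpha$-H\"older.

By \eqref{eq:eps}, $\ip{\Phi_1}{x}\le r(\sigma-\eps r)\le\sigma^2$. By \eqref{eq:cut}, $\ip{\Phi_1}{\bar z-x}\ge\sigma^2-\eps\ip{x}{\bar z-x}$. Subtracting gives \eqref{eq:q}, whose right-hand side vanishes on the boundary of $\D$. Thus $\Phi_1$ is admissible, and so is its nonnegative multiple $\Phi_\alpha$.
\end{proof}

The analysis rests on the function
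\[
E(x):=\|x\|\,\|u(x)\|-\ip{u(x)}{x}+\tfrac12\|u(x)\|^2.
\]
It is continuous and nonnegative, and it vanishes exactly on $Z$. For $x\ne0$ we put $\omega:=\sigma-\ip{u}{x}/r\ge0$, so that $E=r\omega+\sigma^2/2$.

We denote solutions of \eqref{S1} by $y(\tau)$, and we evaluate $r,\sigma,\eps,\omega,E$ at $y(\tau)$. Since the vector field of \eqref{S1} is Lipschitz, these solutions are unique and global.

\begin{proposition}\label{prop:lyap}
Let $y$ solve \eqref{S1} with $y(0)\notin Z$. Then $\sigma>0$ for all $\tau$, and for almost all $\tau$
\begin{align}
\dot r&=\eps\sigma-\omega\le\eps(d-r),\label{eq:rdot}\\
\|\dot y\|^2&\le(\eps\sigma)^2+2\sigma\omega,\label{eq:speed}\\
\dot E&\le-\dot\sigma^2/\eps-\sigma\omega.\label{eq:Edot}
\end{align}
The balls $\B$ and $\D$ are forward invariant under \eqref{S1}.
\end{proposition}

\begin{proof}
The points of $Z$ are equilibria, so $\sigma>0$ by uniqueness. The zeros of $y$ are isolated, because $\dot y=u(0)\ne0$ there. Away from them, \eqref{eq:eps} gives
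\[
\dot r=\sigma-\omega-\eps r=\eps\sigma-\omega,\qquad
\|\dot y\|^2=(\eps\sigma)^2+2\eps r\omega,\qquad
\ip{u}{\dot y}=\eps\sigma^2+\eps r\omega.
\]
This proves \eqref{eq:speed}. By \eqref{eq:cut}, $\sigma^2\le\sigma(d-r)+r\omega$. Multiplying by $\eps/\sigma$ we get $\eps\sigma\le\eps(d-r)+\omega$, which completes \eqref{eq:rdot}.

The function $\tau\mapsto u(y(\tau))$ is locally Lipschitz with values in a Hilbert space, hence differentiable almost everywhere. By \eqref{eq:coco}, $\ip{\dot u}{\dot y}\le-\|\dot u\|^2\le-\dot\sigma^2$. Since $(r+\sigma)\dot\sigma=\ip{\dot u}{u}/\eps$, we obtain
\[
\dot E=(r+\sigma)\dot\sigma-\ip{\dot u}{y}+\sigma\dot r-\ip{u}{\dot y}
=\frac{\ip{\dot u}{\dot y}}{\eps}-\sigma\omega-\eps r\omega,
\]
and \eqref{eq:Edot} follows.

By \eqref{eq:rdot} and \eqref{eq:q}, both $h=d-r$ and $h=\ip{y}{\bar z-y}$ satisfy $\dot h\ge-\eps h$. Each of them stays nonnegative if it is so initially.
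\end{proof}

\begin{proposition}\label{prop:conv}
If $y$ solves \eqref{S1} and $y(0)\in\B$, then $E\to0$ and $\|y(\tau)-\bar z\|\to0$.
\end{proposition}

\begin{proof}
We may assume $y(0)\neq\bar z$. On $\B$ we have
\begin{equation}\label{eq:bounds}
r\le d,\qquad\sigma\le2d,\qquad\eps\ge\sigma/(3d),\qquad\sigma^2/2\le E\le3d\sigma.
\end{equation}
Suppose that the nonincreasing function $E$ has a positive limit. Then $\sigma$ and $\eps$ are bounded away from zero, and $\omega$ is integrable by \eqref{eq:Edot}. Now \eqref{eq:rdot} gives $r\to+\infty$, which is impossible. Hence $E\to0$ and $\sigma\to0$.

Since $\T$ is nonexpansive, $Id-\T$ is demiclosed \cite[Theorem~4.27]{BC}. Every weak sequential cluster point of $y$ at $+\infty$ therefore lies in $Z\cap\B=\{\bar z\}$. Thus $y(\tau)\rightharpoonup\bar z$, and the convergence is strong by \eqref{eq:dist}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exist}]
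The statements about $\Phi_\alpha$ are in Proposition~\ref{prop:reg}. If $x_0=\bar z$, the constant function is a solution, and we put $t_*=0$. Otherwise let $y$ solve \eqref{S1} with $y(0)=x_0$. As $\dot y$ never vanishes,
\begin{equation}\label{eq:time}
t(\tau):=\int_0^\tau\|\dot y(s)\|^{1-\alpha}\,ds
\end{equation}
is a $C^1$ diffeomorphism of $[0,+\infty)$ onto an interval $[0,t_*)$. The formula $x(t(\tau))=y(\tau)$ defines a solution of \eqref{Sa} on $[0,t_*)$. If $t_*<+\infty$, put $x(t)=\bar z$ for $t\ge t_*$. By Proposition~\ref{prop:conv} and the continuity of $\Phi_\alpha$, this is a $C^1$ solution on $[0,+\infty)$. It inherits the invariance of $\B$ and $\D$ from $y$.

The vector field of \eqref{Sa} is locally Lipschitz outside $Z$, which gives uniqueness on $[0,t_*)$. For the same reason, any solution is locally a time change of a solution of \eqref{S1} while it is outside $Z$, so $E$ does not increase there. Since $E=0$ on $Z$ and $E>0$ elsewhere, no solution can leave $Z$. Its velocity in $Z$ is zero, so uniqueness also holds after $t_*$.
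\end{proof}

\section{Behaviour of trajectories at \texorpdfstring{$+\infty$}{infinity}}\label{sec:inf}

The function $d^{-1}x(d^{1-\alpha}t)$ solves \eqref{Sa} for the operator $d^{-1}\T(d\,\cdot)$. It is therefore enough to prove Theorem~\ref{thm:upper} for $d=1$, which we assume in this section. Let $y$ solve \eqref{S1} with $y(0)=x_0\in\B\setminus\{\bar z\}$. We estimate the time \eqref{eq:time} needed to divide $E$ by four.

\begin{lemma}\label{lem:level}
Let $0<\delta\le3$, and let $I$ be a compact interval on which $\delta^2/4\le E\le\delta^2$. Put $\Gamma:=\delta+\max_I(1-r)$. Then, with an absolute constant $C$,
\[
\int_I\|\dot y\|^{1-\alpha}\,d\tau\le C\,\Gamma^{\frac{1+\alpha}2}\,\delta^{-2\alpha}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:Edot},
\begin{equation}\label{eq:diss}
\int_I\dot\sigma^2/\eps\le\delta^2,\qquad\int_I\sigma\omega\le\delta^2.
\end{equation}
The main point is to bound $\int_I\omega$, which \eqref{eq:diss} does not control where $\sigma$ is small.

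\emph{Step 1.} Let $I_0:=\{\tau\in I\mid\sigma\le\delta/4\}$. On $I_0$ we have $r\omega=E-\sigma^2/2\ge\delta^2/5\ge2\sigma^2$. Hence, almost everywhere on $I_0$,
\[
\eps\le\frac\sigma r\le\frac{5\sigma\omega}{\delta^2},\qquad \eps\sigma\le\frac{\sigma^2}r\le\frac\omega2.
\]
The second inequality and \eqref{eq:rdot} give $\omega\le-2\dot r$ on $I_0$. The first gives $\int_{I_0}\eps\le5$. By \eqref{eq:diss} and the Cauchy--Schwarz inequality, $\int_{I_0}|\dot\sigma|\le3\delta$.

\emph{Step 2.} The Lipschitz function $\chi:=\min\{1,(2-8\sigma/\delta)_+\}$ of $\tau$ vanishes outside $I_0$, and $\int_I|\dot\chi|\le24$ by Step~1. Since $0\le1-r\le\Gamma$ on $I$, integration by parts yields
\[
\int_I\chi\omega\le2\int_I\chi\,\frac{d}{d\tau}(1-r)\le2\Gamma+48\Gamma.
\]
Where $\chi<1$ we have $\sigma>\delta/8$, so $\int_I(1-\chi)\omega\le8\delta$ by \eqref{eq:diss}. Together with \eqref{eq:rdot}, this gives
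\begin{equation}\label{eq:ints}
\int_I\omega\le58\Gamma,\qquad\int_I\eps\sigma=\int_I(\omega+\dot r)\le59\Gamma.
\end{equation}

\emph{Step 3.} By \eqref{eq:bounds}, $\delta^2/4\le E\le\omega+\frac32\eps\sigma$ on $I$. Hence $|I|\le600\,\Gamma\delta^{-2}$. Finally, \eqref{eq:speed}, H\"older's inequality, \eqref{eq:diss} and \eqref{eq:ints} give
\begin{align*}
\int_I\|\dot y\|^{1-\alpha}
&\le\int_I(\eps\sigma)^{1-\alpha}+\int_I(2\sigma\omega)^{\frac{1-\alpha}2}\\
&\le|I|^\alpha(59\Gamma)^{1-\alpha}+|I|^{\frac{1+\alpha}2}(2\delta^2)^{\frac{1-\alpha}2}
\le C\big(\Gamma+\Gamma^{\frac{1+\alpha}2}\big)\delta^{-2\alpha}.
\end{align*}
Since $\Gamma\le4$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Strong convergence follows from Proposition~\ref{prop:conv} and the construction of $x$. Put
\[
\delta_j:=3\cdot2^{-j},\qquad\tau_j:=\min\{\tau\ge0\mid E\le\delta_j^2\},\qquad t_j:=t(\tau_j).
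\]
Since $0<E\le6$ and $E\to0$, the $\tau_j$ are finite, $t_0=0$, $\tau_j\to+\infty$ and $t_j\to t_*$. Let $\Gamma_j:=\delta_j+\sup_{\tau\ge\tau_j}(1-r)$. Then $\Gamma_j\le4$ and $\Gamma_j\to0$. By Lemma~\ref{lem:level} and \eqref{eq:bounds},
\begin{equation}\label{eq:tj}
t_{j+1}-t_j\le C\,\Gamma_j^{\frac{1+\alpha}2}\delta_j^{-2\alpha},\qquad
\|u(x(t))\|\le\sqrt2\,\delta_j\quad\text{for }t\ge t_j.
\end{equation}
Every $t<t_*$ belongs to some $[t_j,t_{j+1})$, and there is nothing to prove for $t\ge t_*$.

(i) Summing the first inequality in \eqref{eq:tj}, we see that $t_{j+1}\delta_j^{2\alpha}$ is bounded by a constant depending only on $\alpha$, and tends to zero. For $t\in[t_j,t_{j+1})$ we have $t\|u(x(t))\|^{2\alpha}\le2t_{j+1}\delta_j^{2\alpha}$, which proves both claims.

(ii) By \eqref{EB}, \eqref{eq:dist} and \eqref{eq:tj}, $\Gamma_j\le C\delta_j^\gamma$ and
\[
t_{j+1}-t_j\le C\delta_j^{-\nu/2},\qquad\|x(t)-\bar z\|\le C\delta_j^{\gamma/2}\quad\text{for }t\ge t_j.
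\]
Summation gives $t_{j+1}\le C\delta_j^{-\nu/2}$ if $\nu>0$, $t_{j+1}\le C(j+1)$ if $\nu=0$, and $t_*<+\infty$ if $\nu<0$. These imply the three assertions.
\end{proof}

\section{Optimality of the rates}\label{sec:opt}

In this section $\X=\R^2$, and we use the polar coordinates
\[
x=r(\sin\psi,\cos\psi),\qquad\varrho:=1-r.
\]
The points where $u(x)$ is a positive multiple of $x$ form the Tikhonov curve of $\T$. We need an operator whose Tikhonov curve reaches $\bar z$ tangentially to the unit circle, at an angle $\psi\asymp\sqrt\varrho$. The following proposition is proved in the Appendix.

\begin{proposition}\label{prop:hard}
Let $\gamma\in(0,1]$ and $m:=1+1/\gamma\ge2$. There is a convex $C^1$ function $f:\R^2\to\R$ such that $\T_\gamma:=Id-\nabla f$ and $u=(u_1,u_2)=-\nabla f$ have the following properties.
\begin{enumerate}[label=\rm(\alph*)]
\item $\T_\gamma$ is firmly nonexpansive, $\bar z=(0,1)$, \eqref{EB} holds, and $u_1>0$ outside $Z$.
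\item Near $\bar z$ we have $\sigma\le C(\varrho_++\psi^2)^{m-1}$.
\item There are $\varrho_0\in(0,1/2]$ and a $C^1$ function $\psi_*$ on $(0,\varrho_0]$ such that, for $0<\varrho\le\varrho_0$ and $|\psi|\le2\sqrt\varrho$,
\[
\psi_*(\varrho)\asymp\varrho^{1/2},\qquad\psi_*'(\varrho)\asymp\varrho^{-1/2},\qquad
\partial_\psi f\asymp\varrho^{m-1}\big(\psi-\psi_*(\varrho)\big).
\]
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\beta:=\alpha(4m-5)=1+\nu/\gamma\ge1$. We shall use the following comparison. If a locally absolutely continuous function $h$ satisfies $h(t_2)>0$ and $\dot h\ge-Ch_+^\beta$, then for $t\ge t_2$
\begin{equation}\label{eq:comp}
h(t)\ge c(1+t)^{-\gamma/\nu}\quad(\nu>0),\qquad h(t)\ge ce^{-Ct}\quad(\nu=0).
\end{equation}
To see this, integrate the derivative of $h^{1-\beta}$, or of $\log h$, up to the first zero of $h$; the resulting bound shows that there is no such zero. Near $\bar z$ we have $\|x-\bar z\|\ge r|\sin\psi|\ge|\psi|/4$. It thus suffices to prove that $|\psi|$ obeys the bounds \eqref{eq:comp}.

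\medskip
\emph{Case} (i). Let $t_*\in(0,+\infty]$ be the first time at which $x=\bar z$. Fix $t_1<t_*$ so close to $t_*$ that, on $[t_1,t_*)$, we have $\varrho\le\varrho_0$, property (b) applies, and $(x,u)$, $(x,u-u_\perp)$ lie in the neighbourhood where $\Phi$ is H\"older. As $x\in\D\setminus\{\bar z\}$, we have $\varrho>0$ and $\varrho\ge1-\cos\psi\ge\psi^2/4$. Hence (c) applies too.

Put $\Delta:=\psi-\psi_*(\varrho)$. Then $\|u_\perp\|=|\partial_\psi f|/r\asymp\varrho^{m-1}|\Delta|$. By Proposition~\ref{prop:struct}, $\dot\psi=0$ when $\Delta=0$. When $\Delta\ne0$, the number $b\ge0$ in \eqref{eq:struct} satisfies
\[
b\|u_\perp\|=\|\Phi(x,u)_\perp-\Phi(x,u-u_\perp)_\perp\|\le C\|u_\perp\|^\alpha,
\]
and \eqref{eq:struct} reads $r^2\dot\psi=-b\,\partial_\psi f$, $r\dot r\le b\sigma^2$. Therefore
\begin{equation}\label{eq:three}
-\dot\psi\asymp b\varrho^{m-1}\Delta,\qquad
-\dot\varrho\le Cb\varrho^{2m-2},\qquad
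b\le C\big(\varrho^{m-1}|\Delta|\big)^{\alpha-1}.
\end{equation}

\emph{Step 1.} We claim that $\Delta\le K\varrho^{m-3/2}$ on $[t_1,t_*)$ for some $K>0$. The function $G:=\Delta-K\varrho^{m-3/2}$ satisfies
\[
\dot G=\dot\psi-\dot\varrho\,\big[\psi_*'(\varrho)+K(m-\tfrac32)\varrho^{m-5/2}\big].
\]
Where $G>0$ we have $K\varrho^{m-3/2}<\Delta\le2\sqrt\varrho$. There the bracket lies between $0$ and $C\varrho^{-1/2}$, and \eqref{eq:three} gives
\[
\dot G\le b\varrho^{2m-5/2}(C-cK),
\]
with $c,C$ independent of $K$. Choose $K\ge C/c$ so large that $G(t_1)\le0$. Then $G$ cannot become positive.

\emph{Step 2.} Suppose that $\psi(t_2)>0$ for some $t_2\in[t_1,t_*)$. Whenever $\dot\psi<0$ we have $\Delta>0$, and hence $\psi>\psi_*\ge c\sqrt\varrho$. At such times, by \eqref{eq:three} and Step~1,
\[
-\dot\psi\le C(\varrho^{m-1}\Delta)^\alpha\le C\varrho^{\alpha(2m-5/2)}\le C\psi^\beta.
\]
So \eqref{eq:comp} holds for $h=\psi$ on $[t_2,t_*)$. In particular $t_*=+\infty$.

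\emph{Step 3.} Suppose instead that $\psi\le0$ on $[t_1,t_*)$, and put $h:=\sqrt\varrho$. Now $-\Delta\ge c\sqrt\varrho$, so $\varrho^{m-1}|\Delta|\ge c\varrho^{m-1/2}\ge c\varrho^{2m-5/2}$, because $m\ge2$. By \eqref{eq:three},
\[
-\dot h\le Cb\varrho^{2m-5/2}\le C\dot\psi,\qquad
-\dot h\le Cb\varrho^{2m-5/2}\le C\varrho^{\alpha(2m-5/2)}=Ch^\beta.
\]
The second chain gives \eqref{eq:comp} for $h$, and so $t_*=+\infty$. Integrating the first over $[t,+\infty)$ gives $h(t)\le C|\psi(t)|$. This settles case (i).

\medskip
\emph{Case} (ii). Here $m=2$ and $\beta=3\alpha$. By variation of constants,
\[
x(t)=\int_0^te^{-\int_s^ta}\,b(s)\,u(x(s))\,ds.
\]
Since $u_1>0$ wherever $u\ne0$, the first coordinate of $x(t)$ is positive whenever $x(t)\ne0$. Thus $\psi>0$ for large $t$. As before, $r^2\dot\psi=-b\,\partial_\psi f$ almost everywhere.

Consider a large $t$ with $\partial_\psi f>0$. Either $\psi>2\sqrt{\varrho_+}$, or (c) applies and $\psi>\psi_*(\varrho)$. In both cases $\varrho_+\le C\psi^2$, so $\sigma\le C\psi^2$ by (b). Moreover,
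\[
\|u_\perp\|=\partial_\psi f/r=u_2\sin\psi-u_1\cos\psi\le\sigma\psi\le C\psi^3.
\]
Hence $\dot\psi\ge-C\psi^{3\alpha}$ for almost all large $t$, and \eqref{eq:comp} holds for $h=\psi$.
\end{proof}

The exponent in Theorem~\ref{thm:upper}(i) is optimal as well.

\begin{corollary}\label{cor:res}
Let $\alpha\in(0,1]$ and $q>1/(2\alpha)$. There is a firmly nonexpansive $\T$ on $\R^2$ with the following property. For every admissible, locally $\alpha$-H\"older law, no solution $x:[0,+\infty)\to\D$ of \eqref{DS} with $x(0)\ne\bar z$ satisfies $\|\T x(t)-x(t)\|=O(t^{-q})$.
\end{corollary}

\begin{proof}
Choose $\gamma$ so small that $\nu>2/q$, and let $\T=\T_\gamma$. By \eqref{eq:dist} and \eqref{EB}, such a solution would satisfy $\|x(t)-\bar z\|=O(t^{-q\gamma/2})$. This contradicts \eqref{eq:lower}.
\end{proof}

In particular, an admissible $\alpha$-H\"older law can guarantee the residual $O(1/t)$ of the anchored systems in \cite{BN,SPR} if and only if $\alpha\le1/2$.

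\begin{remark}
Nothing is gained in higher dimension. By Proposition~\ref{prop:struct}, an admissible law on $\X$ restricts to a law on each plane through $0$. The restriction satisfies the conclusions of that proposition, which is all that was used above. Hence \eqref{eq:lower} applies to the solutions lying in that plane for the operator $\T_\gamma\oplus Id$.
\end{remark}

\section{Projective and primal-dual dynamical systems}\label{sec:pds}

In the lower bound, regularity was used only through $\|\Phi(x,u)_\perp\|\le C\|u_\perp\|^\alpha$. When $u$ points away from $\bar w$, the right-hand side $\Phi_Q(x,u):=Q(0,x,x+u)-x$ of \eqref{S} satisfies this inequality on bounded sets with the critical exponent.

\begin{proposition}\label{prop:haug}
If $x\ne0$, $u_\perp\ne0$ and $\ip{u}{x}\ge0$, then
\[
\|\Phi_Q(x,u)_\perp\|\le\|u_\perp\|+r^{2/3}\|u_\perp\|^{1/3}.
\]
For the constant operator $\T\equiv(0,1)$ on $\R^2$ and $\alpha>1/3$, the vector field of \eqref{S} is not $\alpha$-H\"older on any neighbourhood of $\bar z$ in $\D$.
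\end{proposition}

\begin{proof}
Let $\vartheta\in(0,\pi/2]$ be the angle between $x$ and $u$. The projection of $0$ onto $H(x,x+u)$ is $(1+r\sigma^{-1}\cos\vartheta)u$. It belongs to $H(0,x)$ if and only if $\sigma\cos\vartheta\ge r\sin^2\vartheta$. Otherwise both constraints are active, and $Q(0,x,x+u)=x+u_\perp/\sin^2\vartheta$. Thus $\Phi_Q(x,u)_\perp=bu_\perp$, where
\[
b-1=\min\Big\{\frac{r\cos\vartheta}\sigma,\ \cot^2\vartheta\Big\}
\le\Big(\frac r\sigma\Big)^{2/3}\Big(\frac1{\sin^2\vartheta}\Big)^{1/3}
=\Big(\frac r{\|u_\perp\|}\Big)^{2/3}.
\]
For the second claim take $x=(s^{3/2},1-s)\in\D$ and let $s\downarrow0$. Then $\sigma\sim s$, $\vartheta\sim s^{1/2}$ and $b\sim1/s$, so $b\|u_\perp\|\sim s^{1/2}$. At the point $(0,1-s)$, whose distance from $x$ is $s^{3/2}$, the vector field equals $(0,s)$.
\end{proof}

Assumption (C) of \cite{BDR} makes $\|x(t)-\bar w\|$ nondecreasing, and the laws $\Phi_\alpha$ do not satisfy it. In the Lipschitz case it can be restored without loss in the rate \eqref{eq:rate}, provided that a neighbourhood of $\bar w$ is removed as in \cite{BDR}. The resulting system also applies to firmly quasinonexpansive operators.

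\begin{proposition}
Let $\T$ be Lipschitz and firmly quasinonexpansive, with $0\notin\Fix\T\ne\emptyset$ and $Id-\T$ demiclosed at $0$. For $x(0)\in\D\setminus\{0\}$, the system
\[
\dot x=u_\perp+\frac{\sigma^2}{2r^2}\,x
\]
has a unique solution on $[0,+\infty)$. It stays in $\D$, its norm is nondecreasing, and it converges strongly to $\bar z$. Under \eqref{EB}, $\|x(t)-\bar z\|=O(t^{-\gamma/(4-2\gamma)})$.
\end{proposition}

\begin{proof}
The vector field is Lipschitz on every annulus $0<r_0\le r\le r_1$, and it has the form $u-ax$ with a continuous scalar $a$. Inequality \eqref{eq:cut} still holds, so
\[
\frac d{dt}r^2=\sigma^2,\qquad\frac d{dt}\ip{x}{\bar z-x}\ge\frac{\sigma^2}2-a\ip{x}{\bar z-x}.
\]
The solution therefore stays in $\{x\in\D\mid r\ge r(0)\}$ and is global. Since $\int\sigma^2\le d^2$, there are $t_n\to+\infty$ with $\sigma(t_n)\to0$. By demiclosedness $x(t_n)\rightharpoonup\bar z$, so the nondecreasing function $r$ tends to $d$. On $\D$ we have $\|x-\bar z\|^2\le h:=d^2-r^2$, which proves convergence. Under \eqref{EB}, $h\le2d\kappa\sigma^\gamma$. Hence $\dot h\le-ch^{2/\gamma}$ and $h=O(t^{-\gamma/(2-\gamma)})$.
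\end{proof}

We finally apply Theorem~\ref{thm:upper} to the Kuhn--Tucker set \eqref{Z}. On $\X=\HH\times\GG$ define, for $x=(p,v^*)$,
\[
Nx:=(L^*v^*,-Lp),\qquad Yx:=\big(J_A(p-L^*v^*),\,J_{B^{-1}}(v^*+Lp)\big),
\]
where $J_A=(Id+A)^{-1}$, and put $s^*(x):=(Id-N)(x-Yx)$. The vector $s^*(x)$ is the normal of the half-space used in \cite{ACS,BDR}, with both resolvent parameters equal to $1$. This way of writing it comes from \cite{BAC,Gis}.

\begin{corollary}
Let the set $Z$ in \eqref{Z} be nonempty, let $\bar w\notin Z$, and put $\T:=Id-(1+\|L\|^2)^{-1}s^*$. Then the solution of \eqref{Sa} converges strongly to $P_Z(\bar w)$. Suppose in addition that $\HH$, $\GG$ are finite-dimensional and that the graphs of $A$, $B$ are finite unions of convex polyhedra. Then the error is $O(t^{-1/(3\alpha-1)})$ for $\alpha>1/3$, is $O(e^{-ct})$ for $\alpha=1/3$, and is eventually zero for $\alpha<1/3$.
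\end{corollary}

\begin{proof}
The operator $N$ is skew. The operator $M:=(A\times B^{-1})+N$ is monotone, and its set of zeros is $Z$. Since $Yx=J_{A\times B^{-1}}(x-Nx)$, we have $s^*(x)\in M(Yx)$, and
\[
s^*(x)=0\iff x=Yx\iff x\in Z.
\]
For $x,x'\in\X$ put $h:=(x-Yx)-(x'-Yx')$. By the monotonicity of $M$,
\[
\ip{s^*(x)-s^*(x')}{x-x'}\ge\ip{h-Nh}{h}=\|h\|^2\ge\frac{\|s^*(x)-s^*(x')\|^2}{1+\|L\|^2}.
\]
So $\T$ is firmly nonexpansive, $\Fix\T=Z$, and Theorem~\ref{thm:upper} applies.

In the polyhedral case the graph of $(s^*)^{-1}$ is a finite union of convex polyhedra. By Robinson's theorem \cite{Rob}, such a multifunction is locally upper Lipschitz. This means that $\dist(x,Z)\le C\|s^*(x)\|$ whenever $\|s^*(x)\|$ is small enough. As $\B$ is bounded, \eqref{EB} holds with $\gamma=1$.
\end{proof}

\section{Appendix -- construction of \texorpdfstring{$\T_\gamma$}{the operator}}

Write $x=(\xi,1-s)$ and $k:=m-\frac12\ge\frac32$. For $q>1$, let $\phi_q$ be the convex function with $\phi_q(0)=0$ and $\phi_q'(v)=q\min\{v_+,3\}^{q-1}$. Thus $\phi_q(v)=v_+^q$ for $v\le3$. Define
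\[
\ell_\theta(x):=s-\theta\xi-\theta^2,\qquad
f(x):=\lambda\Big(\phi_m(s)+\mu\int_0^1\phi_k(\ell_\theta(x))\,d\theta\Big).
\]
We first fix $\mu>0$ as in Lemma~\ref{lem:A3}, and then $\lambda>0$ as in Lemma~\ref{lem:A1}. The function $f$ is convex and of class $C^1$, and
\begin{equation}\label{eq:u}
u(x)=\lambda\phi_m'(s)\,(0,1)+\lambda\mu\int_0^1\phi_k'(\ell_\theta(x))\,(\theta,1)\,d\theta.
\end{equation}
The following three lemmas prove Proposition~\ref{prop:hard}.

\begin{lemma}\label{lem:A1}
If $\lambda$ is small enough, then $\T_\gamma$ is firmly nonexpansive.
\end{lemma}

\begin{proof}
The function $\phi_m'$ is Lipschitz because $m\ge2$. The function $\phi_k'$ is absolutely continuous, and $0\le\phi_k''\le Ch$, where $h(v)=v^{-1/2}$ for $v>0$ and $h(v)=0$ otherwise. Completing the square in $\theta$ shows that
\[
\int_\R h(\ell_\theta(x))\,d\theta\le\pi\qquad\text{for every }x\in\R^2.
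\]
By Tonelli's theorem,
\begin{align*}
\int_0^1\big|\phi_k'(\ell_\theta(x))-\phi_k'(\ell_\theta(x'))\big|\,d\theta
&\le C\|x-x'\|\int_0^1\!\!\int_0^1h\big(\ell_\theta(x+\eta(x'-x))\big)\,d\theta\,d\eta\\
&\le C\|x-x'\|.
\end{align*}
So $\nabla f$ is $1$-Lipschitz for small $\lambda$. By the Baillon--Haddad theorem \cite[Corollary~18.17]{BC}, a $1$-Lipschitz gradient of a convex function is firmly nonexpansive. Hence so is $Id-\nabla f$.
\end{proof}

\begin{lemma}\label{lem:A2}
The remaining assertions of Proposition~\ref{prop:hard}{\rm(a)} hold, and so does {\rm(b)}.
\end{lemma}

\begin{proof}
Put $\bar\ell:=\max_{0\le\theta\le1}\ell_\theta\ge s$. By \eqref{eq:u}, $Z=\{\bar\ell\le0\}$, and $0<u_1\le u_2$ outside $Z$. Since $(0,1)\in Z\subset\{s\le0\}$, we have $\bar z=(0,1)$. Since $x+\bar\ell_+\cdot(0,1)\in Z$, we have $\dist(x,Z)\le\bar\ell_+$.

Consider the region $|\xi|\le1$, $s\le2$, which contains $\B$ and a neighbourhood of $\bar z$. There the maximum $\bar\ell$ is attained at $\theta_0=\max\{-\xi/2,0\}\le1/2$, and $\bar\ell=s+\theta_0^2\le9/4$. For $\theta\ge0$,
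\[
\ell_\theta\le\bar\ell-(\theta-\theta_0)^2,\qquad\text{with equality if }\xi\le0.
\]
We claim that $\sigma\asymp\bar\ell_+^{\,m-1}$ in this region. Let $\bar\ell>0$. The integrand in \eqref{eq:u} is $O(\bar\ell^{\,m-3/2})$ and is supported in an interval of length at most $2\bar\ell^{1/2}$, which gives the upper bound. If $\xi\ge0$, then $\bar\ell=s$, and the first term of \eqref{eq:u} gives the lower bound. If $\xi<0$, the second term gives it, because $\ell_\theta\ge\frac89\bar\ell$ on $[\theta_0,\theta_0+\bar\ell^{1/2}/3]\subset[0,1]$.

As $m-1=1/\gamma$, the claim implies \eqref{EB}. It also implies (b), since near $\bar z$ we have $\bar\ell\le s+\xi^2/4$, $s\le\varrho_++\psi^2/2$ and $|\xi|\le2|\psi|$.
\end{proof}

\begin{lemma}\label{lem:A3}
If $\mu$ is small enough, then Proposition~\ref{prop:hard}{\rm(c)} holds for every $\lambda>0$.
\end{lemma}

\begin{proof}
Near $\bar z$ we have $f=\lambda(s_+^m+\mu g(\xi,s))$, where
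\[
g(\xi,s):=\int_0^\infty(s-\theta\xi-\theta^2)_+^k\,d\theta,\qquad
g(\eta\xi,\eta^2s)=\eta^{2m}g(\xi,s)\quad(\eta>0).
\]
For $s>0$ the roots $\theta_-<0<\theta_+$ of $s-\theta\xi-\theta^2$ depend smoothly on $(\xi,s)$, and
\[
g=\theta_+^{k+1}\int_0^1(1-\eta)^k(\eta\theta_+-\theta_-)^k\,d\eta.
\]
So $g$ is smooth on $\{s>0\}$. Its definition also shows that $\partial_\xi g<0$ there.

Substitute $\psi=\zeta\sqrt\varrho$. The functions
\[
\Xi:=\frac\xi{\sqrt\varrho}=(1-\varrho)\frac{\sin(\zeta\sqrt\varrho)}{\sqrt\varrho},\qquad
\Sigma:=\frac s\varrho=\cos(\zeta\sqrt\varrho)+\frac{1-\cos(\zeta\sqrt\varrho)}\varrho
\]
are everywhere convergent power series in $(\zeta,\varrho)$. At $\varrho=0$ they equal $\zeta$ and $1+\zeta^2/2$. Hence
\[
f=\lambda\varrho^m\,\Psi(\zeta,\varrho),\qquad\Psi:=\Sigma^m+\mu g(\Xi,\Sigma),
\]
where $\Psi$ is smooth near $[-2,2]\times\{0\}$.

The function $(1+\zeta^2/2)^m$ is even, and its second derivative is at least $2$. We fix $\mu>0$ so small that $\Psi_{\zeta\zeta}(\cdot,0)>1$ on $[-2,2]$ and $\Psi_\zeta(1,0)>0$. We also have $\Psi_\zeta(0,0)=\mu\,\partial_\xi g(0,1)<0$. By continuity and the implicit function theorem, there are $\varrho_0>0$ and a smooth $\zeta_*:[0,\varrho_0]\to(0,1)$ such that
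\[
\Psi_\zeta(\zeta_*(\varrho),\varrho)=0,\qquad\Psi_{\zeta\zeta}\asymp1\quad\text{on }[-2,2]\times[0,\varrho_0].
\]
Put $\psi_*(\varrho):=\sqrt\varrho\,\zeta_*(\varrho)$. Then $\psi_*\asymp\varrho^{1/2}$ and
\[
\partial_\psi f=\lambda\varrho^{m-1/2}\Psi_\zeta\asymp\varrho^{m-1/2}(\zeta-\zeta_*)=\varrho^{m-1}(\psi-\psi_*).
\]
Finally, $\psi_*'=\varrho^{-1/2}(\zeta_*/2+\varrho\zeta_*')\asymp\varrho^{-1/2}$, after decreasing $\varrho_0$ if necessary.
\end{proof}

\end{document}
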